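# TOKENIZING ELLIPTICAL MEASURES: NO COARSE HILBERT EMBEDDING OF $W_2$ IN DIMENSION THREE OR MORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile functions turn the Wasserstein-2 distance on the line into a Hilbert distance, and the Quantile Transformer extends quantile tokens to elliptical measures on $\mathbb R^d$. We show that for $d\ge3$ no encoder extends the metric guarantee to this whole class. Elliptical measures with positive-definite covariance admit no bi-Lipschitz, uniform or coarse embedding into Hilbert space. When the covariances have condition number at most $\kappa\ge16$, the best distortion lies between $c_d\sqrt{\log\kappa/\log\log\kappa}$ and $4\sqrt\kappa$. The lower bound already holds for finite families with a common mean and covariance, whose members differ only in their one-dimensional radial law. The planar case remains open.

## 1 INTRODUCTION

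This paper bounds how faithfully Euclidean tokens can represent elliptical measures. The *distortion* of a class $\mathcal K\subseteq\mathcal P_2(\mathbb R^d)$ is the infimum of the numbers $D$ for which some map $\Phi$ into a Hilbert space satisfies

$$W_2(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le D\,W_2(\mu,\nu),\qquad\mu,\nu\in\mathcal K.\tag{1}$$

We place no restriction on the dimension of the token or on the cost of computing it.

The question comes from the Quantile Transformer (Anonymous, 2027), which learns maps between sequences of measures by applying Euclidean losses to tokens. On the line, its representation satisfies (1) with $D=1$ and its decoder is 1-Lipschitz. For elliptical measures on $\mathbb R^d$, it uses the identifying projections of Fraiman et al. (2023), and its decoder is only shown to be qualitatively stable. The framework accepts other encoders, so one may ask whether a better choice restores (1).

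There is reason to expect so. An elliptical law consists of a mean, a covariance and a radial law on $[0,\infty)$. With the radial law fixed, the distortion is at most $\sqrt2$. With a fixed isotropic covariance, it is $1$. Nevertheless, varying the radial law under a fixed *anisotropic* covariance can force arbitrarily large distortion.

**Related work.** Andoni et al. (2018b) proved that $\mathcal P_2(\mathbb R^3)$ embeds coarsely into no Banach space of nontrivial type. Their examples are point clouds arranged along freely routed wires, which elliptical symmetry does not permit. For $W_1$ on grids, Naor & Schechtman (2007) proved unbounded $L_1$ distortion, and Gartland et al. (2026) obtained its sharp order. On the positive side, Letrouit & Mérigot (2026) give bi-Hölder embeddings of classes with bounded moments of order above two.

For elliptical laws, $W_2$ is explicit when the standardized radial laws agree (Gelbrich, 1990). Different radial laws are studied by Ansari & Rüschendorf (2026) and in arXiv:2612.19279. We know of no earlier unbounded distortion lower bound, valid for all encoders, on this class.

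**Contributions.** Fix $d\ge3$.

- **C1.** Theorem 4.1 constructs finite elliptical families with a common mean and covariance, of condition number $2^{O_d(n)}$. On them, no positive semidefinite kernel with values in $[0,1]$ separates distance $r$ from distance $c_dr\sqrt{n/\log n}$ by more than $O(2^{-n})$.
- **C2.** Corollary 4.1 deduces the distortion bound and rules out coarse and uniform embeddings. For Hilbert targets, this strengthens the theorem of Andoni et al. (2018b) from all measures on $\mathbb R^3$ to the elliptical ones.
- **C3.** Corollary 4.2 transfers the obstruction to Lipschitz encoder–decoder pairs and to tokens computed from any number of particles.

## 2 PRELIMINARIES AND PROBLEM SETTING

**Notation.** The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $[L]=\{1,\dots,L\}$. We also use $W_2$ for finite measures of equal mass. A *similarity* on a set is a symmetric positive semidefinite kernel with values in $[0,1]$.

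**Problem setting.** Let $\mathrm{Ell}_d$ be the elliptical laws in $\mathcal P_2(\mathbb R^d)$ with positive-definite covariance. By Cambanis et al. (1981), these are the laws of

$$\boldsymbol m+\phi(V)\,\boldsymbol\Sigma^{1/2}U.\tag{2}$$

Here $U$ is uniform on the unit sphere, $V$ is independent and uniform on $(0,1)$, and $\phi\ge0$ is a quantile function with $\int_0^1\phi^2=d$. The covariance is $\boldsymbol\Sigma$. Let $\mathrm{Ell}_d(\kappa)$ be the subclass where $\boldsymbol\Sigma$ has condition number at most $\kappa$.

A map is a *uniform embedding* if it is injective and both it and its inverse are uniformly continuous. It is a *coarse embedding* if image distances lie between two nondecreasing functions of $W_2$ that tend to infinity.

**Standard results.** Besides the Poincaré inequality on balls and annuli, we use the following.

- **(F1)** (Burkholder, 1966). Let $f_0,\dots,f_n$ be a real martingale and $g=\sum_{i<n}\pm(f_{i+1}-f_i)$, with fixed signs. Then $\|g\|_2\le\|f_n\|_2$, and $\tau\,\mathbb P(|g|>\tau)\le C\|f_n\|_1$ for all $\tau>0$, with $C$ absolute.
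- **(F2)** (Peyre, 2018, Theorem 1). For positive measures of equal mass,
$$W_2(\nu,\nu')\le2\sup\Big\{\Big|\int v\,d(\nu-\nu')\Big|:v\in C^1,\ \int\|\nabla v\|^2d\nu\le1\Big\}.$$
- **(F3)** (Gagliardo, 1957). For $v\in C^1([0,1]^2)$,
$$\int_0^1\!\!\int_0^1\frac{|v(x,0)-v(x',0)|^2}{|x-x'|^2}\,dx\,dx'\le C\int_{[0,1]^2}\|\nabla v\|^2.$$
- **(F4)** (Hörmander, 1990, Theorem 7.3.1). An entire function on $\mathbb C^d$ bounded by a multiple of $e^{N\|\operatorname{Im}\zeta\|}$ is the Fourier transform of a distribution supported in the closed ball of radius $N$.
- **(F5)** (Schoenberg, 1938). The kernel $e^{-\|h-h'\|^2}$ is positive semidefinite on any Hilbert space.
- **(F6)** (Araki & Yamagami, 1981). Hilbert–Schmidt operators satisfy $\big\||A|-|B|\big\|_{\rm HS}\le\sqrt2\|A-B\|_{\rm HS}$, where $|A|=(A^*A)^{1/2}$.

### 2.1 Lower bounds for all encoders: an abstract framework

The argument has three ingredients.

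**Step 1: a lattice of measures.** We index elliptical laws $\mu_a$ by a large box $Q\subset\mathbb Z^q$.

**Step 2: two ordered increments.** We find symmetric random vectors $X,Y\in\mathbb Z^q$ with

$$\mathbb E\cos\langle u,X\rangle\le\mathbb E\cos\langle u,Y\rangle,\qquad u\in\mathbb R^q.\tag{3}$$

Every kernel then regards $Y$ as the shorter step on average (proof in Appendix A).

**Proposition 2.1.** *Assume (3). Let $k$ be a positive semidefinite kernel on a finite set $Q\subset\mathbb Z^q$, extended by zero. Then*
$$\sum_{a\in Q}\mathbb E\,k(a,a+X)\le\sum_{a\in Q}\mathbb E\,k(a,a+Y).$$

**Step 3: the opposite order in $W_2$.** We arrange that $W_2(\mu_a,\mu_{a+Y})$ is typically much larger than $W_2(\mu_a,\mu_{a+X})$.

**Discussion.** Averaging a kernel over translations and passing to its Fourier transform goes back to Aharoni et al. (1985). Using many independent copies to obstruct weaker kinds of embedding follows Kalton (1985) and Andoni et al. (2018a). Our martingale transform plays a role similar to the Fourier multipliers of Naor & Schechtman (2007). Andoni et al. (2018b) also use mass crossing empty gaps to make $W_2^2$ behave like a linear cost. The main work here is to realize an obstruction using only a radial law.

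## 3 THE CASE OF DYADIC STEP FUNCTIONS

Fix $n\ge2$, and put $L=2^n$, $N=L^2$ and $q=NL$. Divide $[0,N)$ into unit *blocks*, and each block into $L$ equal *cells*. We identify $\mathbb R^q$ with the functions that are constant on cells and vanish outside $[0,N)$.

Let $\Pi_i$ average over dyadic intervals of length $2^{-i}$. Set $f^\circ=f-\Pi_0f$ and $\mathcal V=\{f:\Pi_0f=0\}$. For a dyadic interval $I$ with halves $I^\pm$, let $h_I=(1_{I^+}-1_{I^-})/|I|$. Every $g\in\mathcal V$ has a unique Haar expansion, and we define

$$\|g\|_*^2=\sum_Ic_I^2\qquad\text{for}\qquad g=\sum_{2/L\le|I|\le1}c_Ih_I.$$

A *plateau* of $f$ is a dyadic interval $S$ with $1/L\le|S|\le1$ on which $f$ is constant and $|f|\ge1/(2|S|)$.

**The two increments.** On one block, let $e_\ell$ be the indicator of the $\ell$th cell. Define

$$T=\sum_{i=0}^{n-1}(-1)^i(\Pi_{i+1}-\Pi_i),\qquad\eta_\ell=T(Le_\ell).$$

Let $C_0\ge1$ be an absolute constant, fixed in Appendix B. Consider two random functions on one block:

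- $X_1$ takes each value $\pm se_\ell$, for $s,\ell\in[L]$, with probability $1/(8Ls^2)$. Otherwise it is zero.
- $Y_1$ takes each value $\pm\eta_\ell$, for $\ell\in[L]$, with probability $1/(8C_0L^2)$. Otherwise it is zero.

Form $X$ and $Y$ by placing independent copies of $X_1$ and $Y_1$ on the $N$ blocks. The following is proved in Appendix B.

**Proposition 3.1.** *The vectors $X,Y$ have integer entries bounded by $L$ in absolute value, and $Y\in\mathcal V$. Moreover:*

*(a) Inequality (3) holds.*

*(b) With probability at least $1-1/L$, there are $f,g\in\mathcal V$ with $X^\circ=f+g$, $\|f\|_\infty,\|g\|_\infty\le L$, and*
$$\|f\|_1+\|g\|_*^2\le2L(1+\log n).$$

*(c) With probability at least $1-16C_0/L$, the function $Y$ has at least $Ln/(8C_0)$ disjoint plateaus.*

## 4 THE CASE OF ELLIPTICAL MEASURES OVER $\mathbb R^d$

### 4.1 A flat core and a heavy shell

Let $d\ge3$ and write points as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For parameters $R\ge4N$ and $0<t\le1$, define the norm $\varrho$ by

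$$\varrho(x,y,z)^2=\frac{x^2}{R^2}+\frac{y^2}{16}+\frac{\|z\|^2}{t^2}.$$

The *core* is $\Omega_0=\{\varrho\le1\}$ and the *shell* is $\Omega_1=\{2\le\varrho\le3\}$. Put $Z=\{z:\|z\|\le t/4\}$, and use the reference measure $\lambda=dx\,dy\,dz/\operatorname{vol}(Z)$.

We perturb the core on the *needle* $\{\varrho\le N/R\}$. With $w=4N/R$, the needle lies in

$$B_w=[-N,N]\times[-w,w]\times Z\ \subseteq\ B=[-N,N]\times[-1,1]\times Z\ \subseteq\ \Omega_0.$$

Fix a smooth 1-periodic function $\chi\ge0$ with mean one, supported in $[\frac14,\frac34]+\mathbb Z$. Each $f\in\mathbb R^q$ gives a smooth even profile $\tilde f(x)=f(|x|)\chi(L|x|)$. Any such profile can be written on the needle without breaking elliptical symmetry (proof in Appendix C.1).

**Lemma 4.1.** *There is $P=L^{C}$ such that, for all $R$ and $t$ as above, a linear map $f\mapsto\beta_f$ has the following properties.*

*(a) The function $\beta_f$ depends only on $\varrho$ and is supported in the needle. The $x$-marginal of $\beta_f\lambda$ has density $\tilde f$.*

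*(b) If $\|f\|_\infty\le L^5$, then $\|\beta_f\|_\infty\le PR^{d-1}$, and the $x$-marginal of $|\beta_f|\lambda$ has density at most $P$.*

**Choice of parameters.** Set $R=4N^2P^2$, so that

$$P^2Nw=1,\qquad w\le1/(4L).\tag{4}$$

The measure $\lambda\{\varrho\le\rho\}$ is a dimensional constant times $R\rho^d$. Hence there is a function $\omega$ of $\varrho$, supported in the shell, with $\int\omega\,d\lambda=0$, $\int\varrho^2\omega\,d\lambda=1$ and $|\omega|\le C/R$. Define

$$\omega_f=-\Big(\int\varrho^2\beta_f\,d\lambda\Big)\omega,\qquad\alpha_f=\frac{\tilde f(x)}{2w}1_{B_w}.$$

The first function will correct the covariance. The second has the same $x$-marginal as $\beta_f$, but no cancellation in $y$ or $z$.

For $\|f\|_\infty\le L^5$, Lemma 4.1 bounds $\beta_f,\omega_f,\alpha_f$ by powers of $L$ that do not depend on $t$. Their supports have $\lambda$-measure at most $CR$. Choose $\Lambda=L^C\ge R$ that bounds all their $L^\infty$ and $L^2(\lambda)$ norms, and then set $t=1/\Lambda$.

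**The measures.** For $a\in Q=[L^5]^q$, let

$$\nu_a=\big(1_{\Omega_0}+\Lambda^41_{\Omega_1}+t^2\beta_{a^\circ}+t^2\omega_{a^\circ}\big)\lambda.\tag{5}$$

Since $t^2\Lambda\le1/4$, this density lies in $[\frac12,2]$ on the core and is at least $\Lambda^4/2$ on the shell. It is a function of $\varrho$. Neither the total mass nor $\int\varrho^2d\nu_a$ depends on $a$.

The normalizations $\mu_a$ of $\nu_a$ are therefore centered elliptical laws with a common covariance. This covariance is proportional to $\operatorname{diag}(R^2,16,t^2,\dots,t^2)$, so its condition number is $R^2/t^2\le2^{Cn}$.

**Transport estimates.** A perturbation of the needle can be removed in two ways. It can spread through the core in the $(x,y)$-plane, at a squared cost quadratic in its amplitude. It can also jump to the shell in the $z$-direction, at a squared cost linear in its amplitude. Transport may use both routes at once (proof in Appendix C.2).

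**Proposition 4.1.** *Let $a,b\in Q$ and $(b-a)^\circ=f+g$, where $f,g\in\mathcal V$ are bounded by $L$ in absolute value. Then*
$$W_2^2(\nu_a,\nu_b)\le Ct^4\big(1+\|f\|_1+\|g\|_*^2\big).$$

No route removes plateaus cheaply (proof in Appendix C.3).

**Proposition 4.2.** *If $a,b\in Q$ and $(b-a)^\circ$ has $J$ disjoint plateaus, then $W_2^2(\nu_a,\nu_b)\ge ct^4J$.*

### 4.2 Lower bounds for tokens

Combining the three steps gives the main result, proved in Appendix C.4.

**Theorem 4.1 (No separating similarity).** *Let $d\ge3$. There are $c,C>0$, depending only on $d$, such that the following holds for all $n\ge2$ and $r>0$, with $A_n=c\sqrt{n/\log n}$.*

*There is a finite family $\mathcal K_n\subset\mathrm{Ell}_d(2^{Cn})$ of centered, compactly supported laws with bounded densities and a common covariance. If a similarity $k$ on $\mathcal K_n$ and numbers $k_{\rm near},k_{\rm far}\in[0,1]$ satisfy*
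$$W_2(\mu,\nu)\le r\ \Rightarrow\ k(\mu,\nu)\ge k_{\rm near},\qquad W_2(\mu,\nu)\ge A_nr\ \Rightarrow\ k(\mu,\nu)\le k_{\rm far},$$
*then $k_{\rm near}\le k_{\rm far}+C2^{-n}$.*

The next two corollaries are proved in Appendix C.5.

**Corollary 4.1 (Non-embeddability).** *Let $d\ge3$.*

*(a) For every map $\Phi$ from $\mathrm{Ell}_d$ to a Hilbert space and all $0<r<s$,*
$$\inf_{W_2(\mu,\nu)\ge s}\|\Phi(\mu)-\Phi(\nu)\|\ \le\sup_{W_2(\mu,\nu)\le r}\|\Phi(\mu)-\Phi(\nu)\|.$$
*In particular, $\Phi$ is neither a coarse nor a uniform embedding.*

*(b) For large $n$, the distortion of $\mathcal K_n$ is at least $A_n/2$. For $\kappa\ge16$, that of $\mathrm{Ell}_d(\kappa)$ is at least $c\sqrt{\log\kappa/\log\log\kappa}$.*

Part (a) is sharp: equality holds when distinct measures are sent to orthonormal vectors.

**Corollary 4.2 (Decoders and empirical tokens).** *Let $d\ge3$, and let $n$ be large in terms of $d$.*

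*(a) Let $E_M$ be $L_E$-Lipschitz Hilbert-valued encoders on $\mathcal K_n$. Let $D_M$ be $L_D$-Lipschitz decoders with $W_2(D_M(E_M(\mu)),\mu)\to0$ for each $\mu\in\mathcal K_n$. Then $L_EL_D\ge A_n/2$. On some compact subset of $\mathrm{Ell}_d\cup\{\delta_0\}$, no such sequence exists for any finite $L_E,L_D$.*

*(b) Let $\widehat\mu_M,\widehat\nu_M$ be the empirical measures of independent $M$-samples from $\mu,\nu$. There are no $M$, $\tau>0$ and measurable Euclidean encoder $E$ such that, for all $\mu,\nu\in\mathcal K_n$,*
$$\begin{aligned}W_2(\mu,\nu)\le r&\ \Rightarrow\ \mathbb P\big(\|E(\widehat\mu_M)-E(\widehat\nu_M)\|\le\tau\big)\ge0.9,\\ W_2(\mu,\nu)\ge A_nr&\ \Rightarrow\ \mathbb P\big(\|E(\widehat\mu_M)-E(\widehat\nu_M)\|\ge2\tau\big)\ge0.9.\end{aligned}$$

**Well-conditioned classes.** The growth of the condition number is necessary. The next bound uses the standard radial coupling, and closely related comparisons appear in arXiv:2612.19279. We include a proof in Appendix C.6 for completeness.

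**Proposition 4.3.** *In the notation of (2), the map $\Phi(\mu)=(\boldsymbol m,\ d^{-1/2}\phi\,\boldsymbol\Sigma^{1/2})$ into $\mathbb R^d\oplus L^2((0,1);\mathbb R^{d\times d})$ satisfies (1) on $\mathrm{Ell}_d(\kappa)$ with $D=4\sqrt\kappa$.*

## 5 CONCLUSION, LIMITATIONS AND FUTURE WORK

In dimension three or more, no Euclidean token distance is comparable to $W_2$ across all elliptical laws. This is consistent with the qualitative universality theorem for the Quantile Transformer. It shows that any bi-Lipschitz refinement of its encoder, valid for all radial laws, must have constants that grow with the conditioning of the covariance.

Three limitations remain. First, the bounds $\sqrt{\log\kappa/\log\log\kappa}$ and $\sqrt\kappa$ are far apart, and the lower one is informative only for very large $\kappa$. Second, the construction uses one direction to write the profile, one to spread it and one to jump, so it does not settle $d=2$. Third, it relies on a gap between the core and the shell, and says nothing about unimodal elliptical laws.

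## A OMITTED PROOF IN SECTION 2

*Proof of Proposition 2.1.* By positive semidefiniteness, $F(u)=\sum_{a,b\in Q}k(a,b)e^{i\langle u,a-b\rangle}$ is nonnegative. Symmetry of $X$ and orthogonality of characters give

$$\sum_{a\in Q}\mathbb E\,k(a,a+X)=(2\pi)^{-q}\int_{[-\pi,\pi]^q}F(u)\,\mathbb E\cos\langle u,X\rangle\,du.$$

The same identity holds for $Y$. Now apply (3). □

## B OMITTED PROOF IN SECTION 3

*Proof of Proposition 3.1.* Work first on $[0,1)$. Let $I_i$ be the dyadic interval of length $2^{-i}$ containing cell $\ell$, and let $S_i=I_i\setminus I_{i+1}$. Since $\Pi_i(Le_\ell)=2^i1_{I_i}$,

$$(\Pi_{i+1}-\Pi_i)(Le_\ell)=2^i(1_{I_{i+1}}-1_{S_i})=\pm h_{I_i}.\tag{6}$$

Thus $\eta_\ell$ is integer-valued, has mean zero and satisfies $|\eta_\ell|<L$. This proves the opening assertions.

**(a)** For a step function $f$, write $f_1=f1_{\{|f|>1\}}$ and $f_2=f-f_1$. By (F1),

$$\int\min\{1,(Tf_1)^2\}=\int_0^12\tau\,\big|\{|Tf_1|>\tau\}\big|\,d\tau\le C\|f_1\|_1,\qquad\|Tf_2\|_2\le\|f_2\|_2.$$

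Since $\min\{1,(a+b)^2\}\le2\min\{1,a^2\}+2b^2$, it follows that

$$\int\min\{1,(Tf)^2\}\le C\int\min\{|f|,f^2\}.$$

Let $u\in[-\pi,\pi]^L$ and take $f=Lu$. The matrix $T$ is symmetric, so $\langle u,\eta_\ell\rangle=(Tf)_\ell$. Therefore

$$\frac1L\sum_\ell\big(1-\cos\langle u,\eta_\ell\rangle\big)\le C\sum_\ell\min\{|u_\ell|,Lu_\ell^2\}.$$

For $0<|\theta|\le\pi$, keeping only the terms with $s|\theta|\le\pi$ gives

$$\sum_{s=1}^L\frac{1-\cos s\theta}{s^2}\ge\frac{2\theta^2}{\pi^2}\min\big\{L,\lfloor\pi/|\theta|\rfloor\big\}\ge\frac2{\pi^2}\min\{L\theta^2,|\theta|\}.$$

Hence, for an absolute constant $C_0\ge1$,

$$\frac1L\sum_\ell\big(1-\cos\langle u,\eta_\ell\rangle\big)\le C_0\sum_{\ell,s}\frac{1-\cos su_\ell}{s^2}.$$

By periodicity this holds for all $u$. Dividing by $4C_0L$ gives $\mathbb E\cos\langle u,X_1\rangle\le\mathbb E\cos\langle u,Y_1\rangle$. The left side is nonnegative, because $\mathbb P(X_1\ne0)\le\pi^2/24<1/2$. Multiplying over the blocks proves (3).

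**(b)** We have $\|(se_\ell)^\circ\|_1\le2s/L$, and (6) gives $\|(se_\ell)^\circ\|_*^2=n(s/L)^2$. Assign a nonzero block of $X^\circ$ to $f$ if $s>L/n$, and to $g$ otherwise. Then $\|f\|_1+\|g\|_*^2\le2\sum_j\gamma_j$, where $\gamma_j=\min\{s/L,n(s/L)^2\}$ on a nonzero block and $\gamma_j=0$ on a zero block.

The $\gamma_j$ are independent and lie in $[0,1]$, with

$$\mathbb E\gamma_j=\frac1{4L}\sum_{s=1}^L\min\Big\{\frac1s,\frac nL\Big\}\le\frac1{4L}\int_0^L\min\Big\{\frac1s,\frac nL\Big\}ds=\frac{1+\log n}{4L}.$$

Their sum has mean and variance at most $L(1+\log n)/4$. By Chebyshev's inequality, it exceeds $L(1+\log n)$ with probability at most $1/L$.

**(c)** By (6), the value of $\eta_\ell$ on $S_i$ is

$$\sum_{j<i}(-2)^j-(-2)^i=\frac{1-4(-2)^i}{3}.$$

Its modulus is at least $2^i=1/(2|S_i|)$. So $S_0,\dots,S_{n-1}$ are disjoint plateaus. The number of nonzero blocks of $Y$ is binomial with mean $L/(4C_0)$. By Chebyshev's inequality, it falls below half its mean with probability at most $16C_0/L$. □

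## C OMITTED PROOFS IN SECTION 4

### C.1 Writing a profile on the needle (Lemma 4.1)

For $\zeta\in\mathbb C^d$, put $\zeta\cdot\zeta=\sum_j\zeta_j^2$ and

$$G(\zeta)=\int\tilde f(x)\cos\big(x\sqrt{\zeta\cdot\zeta}\big)\,dx.$$

This function is entire because cosine is even. Also

$$2\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2\|\operatorname{Im}\zeta\|^2,$$

so $|G(\zeta)|\le\|\tilde f\|_1e^{N\|\operatorname{Im}\zeta\|}$. For real $\xi$, integration by parts gives

$$|G(\xi)|\le CNL^{d+1}\|f\|_\infty(1+\|\xi\|)^{-d-1}.$$

By (F4) and Fourier inversion, $G$ is the transform of a real radial function $b_f$ supported in the ball of radius $N$, with $\|b_f\|_\infty\le CNL^{d+1}\|f\|_\infty$. Restricting $G$ to the first axis shows that the first marginal of $b_f$ is $\tilde f$.

Push the signed measure with density $b_f$ forward by $\operatorname{diag}(1,4/R,t/R,\dots,t/R)$, and let $\beta_f$ be the $\lambda$-density of the result. The map sends the sphere of radius $\rho$ to $\{\varrho=\rho/R\}$ and preserves $x$. This proves (a).

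The Jacobian gives $\|\beta_f\|_\infty\le CR^{d-1}\|b_f\|_\infty$. The $x$-marginal of $|\beta_f|\lambda$ equals that of $|b_f|$, so its density is at most $CN^{d-1}\|b_f\|_\infty$. Both bounds in (b) follow when $P$ is a large enough power of $L$. □

### C.2 The two transport routes (Proposition 4.1)

Let $\alpha_f'$ be the translate of $\alpha_f$ by $5t/2$ along the first $z$-axis. On its support, $81/16\le\varrho^2\le123/16$, so it is supported in the shell. Define

$$\nu'=\nu_a+t^2(\alpha_f-\alpha_f')\lambda.$$

**Crossing the gap.** Starting from $\nu_a$, translate the mass $t^2\alpha_f^-\lambda$ into the shell, and translate $t^2(\alpha_f')^+\lambda$ back into the core. This mass is available, since $t^2|\alpha_f|\le1/4$. The result is $\nu'$, so $\nu'$ is positive and

$$W_2^2(\nu_a,\nu')\le(5t/2)^2\,t^2\|\tilde f\|_1\le Ct^4\|f\|_1.\tag{7}$$

The remaining difference is

$$\nu_b-\nu'=t^2\big[(\alpha_f'+\omega_{f+g})+(\beta_f-\alpha_f)+\beta_g\big]\lambda.\tag{8}$$

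To apply (F2), fix $v\in C^1$ with $\int\|\nabla v\|^2d\nu_b\le1$. Then

$$\int_B\|\nabla v\|^2d\lambda\le2,\qquad\int_{\Omega_1}\|\nabla v\|^2d\lambda\le2\Lambda^{-4}.$$

**The shell.** The shell is the image of a fixed connected annulus under a linear map of norm $R$. By the Poincaré inequality, $v$ is within $CR\Lambda^{-2}$ of a constant in $L^2(\Omega_1,\lambda)$. The function $\alpha_f'+\omega_{f+g}$ has integral zero and $L^2(\lambda)$ norm at most $2\Lambda$. Hence

$$\Big|\int v\,(\alpha_f'+\omega_{f+g})\,d\lambda\Big|\le CR/\Lambda\le C.\tag{9}$$

**Replacing the needle by its axis.** Let $\bar v(x,y)$ be the average of $v$ over $z\in Z$, and put $v_0(x)=\bar v(x,0)$. The Poincaré inequality on $Z$ and Jensen's inequality give

$$\|v-\bar v\|_{L^2(B,\lambda)}\le Ct,\qquad\int_{[-N,N]\times[-1,1]}\|\nabla\bar v\|^2\le2.$$

For $|y|\le w$, we have $|\bar v(x,y)-v_0(x)|\le\sqrt w\,H(x)$, where $H(x)^2=\int_{-1}^1|\partial_y\bar v|^2dy$.

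Let $\sigma$ be any of $\beta_f,\alpha_f,\beta_g$. It is supported in $B_w$ and has $L^2(\lambda)$ norm at most $\Lambda$. The $x$-marginal of $|\sigma|\lambda$ has density at most $P$; for $\alpha_f$ this holds because Lemma 4.1 implies $|\tilde f|\le P$. By Cauchy–Schwarz and (4),

$$\Big|\int(v-v_0)\sigma\,d\lambda\Big|\le Ct\Lambda+P\sqrt w\int_{-N}^NH\le C+2P\sqrt{Nw}\le C.$$

Since $\beta_f\lambda$ and $\alpha_f\lambda$ have the same $x$-marginal, we obtain

$$\Big|\int v(\beta_f-\alpha_f)\,d\lambda\Big|\le C,\qquad\Big|\int v\beta_g\,d\lambda\Big|\le C+\Big|\int v_0\tilde g\,dx\Big|.\tag{10}$$

**Spreading in the plane.** Write $\chi_L(x)=\chi(Lx)$. For each interval $I$ in the Haar expansion of $g$, both halves have $\chi_L$-mass $|I|/2$. Thus

$$\int v_0h_I\chi_L=\frac2{|I|^2}\int_{I^+}\!\int_{I^-}\big(v_0(x)-v_0(x')\big)\chi_L(x)\chi_L(x')\,dx'\,dx.$$

As $\chi$ is bounded and $|x-x'|\le|I|$, Cauchy–Schwarz yields

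$$\Big|\int v_0h_I\chi_L\Big|^2\le C\int_{I^+}\!\int_{I^-}\frac{|v_0(x)-v_0(x')|^2}{|x-x'|^2}\,dx'\,dx.$$

The rectangles $I^+\times I^-$ are pairwise disjoint. Applying (F3) to $\bar v$ on the unit square above each block, and summing, gives $\sum_I|\int v_0h_I\chi_L|^2\le C$. The same argument applies on the negative half-axis. Consequently,

$$\Big|\int v_0\tilde g\,dx\Big|\le C\|g\|_*.\tag{11}$$

By (8)–(11) and (F2), $W_2(\nu_b,\nu')\le Ct^2(1+\|g\|_*)$. Together with (7), this proves the proposition. □

### C.3 The cost of plateaus (Proposition 4.2)

Let $F=(b-a)^\circ$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. For each of the $J$ plateaus $S$, let $x_S$ be its midpoint and $\epsilon_S$ the sign of $F$ on it. Define

$$v(x,y,z)=\sum_S\epsilon_S\,\psi\Big(\frac{x-x_S}{|S|}\Big)\psi\Big(\frac y{|S|}\Big),\qquad u=v1_{\Omega_0}.$$

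The summands have disjoint supports, so $|v|\le1$ and $\|\nabla^2v\|\le CL^2\le Ct^{-2}$. The planar Dirichlet energy of a summand does not depend on $|S|$. Since $\|z\|\le t$ on the core,

$$\int_{\Omega_0}\|\nabla v\|^2d\nu_a\le CJ.\tag{12}$$

By (4), $v$ depends only on $x$ on the needle. The middle half of $S$ has $\chi_L$-mass at least $|S|/2$: if $S$ is a single cell it contains all the mass, and otherwise its length is a whole number of periods. Hence

$$\int u\,d(\nu_b-\nu_a)=t^2\int v(x,0,0)\tilde F(x)\,dx\ge t^2J/4.\tag{13}$$

For $p,p'\in\Omega_0\cup\Omega_1$, we claim that

$$|u(p')-u(p)|\le1_{\Omega_0}(p)\|\nabla v(p)\|\,\|p'-p\|+Ct^{-2}\|p'-p\|^2.\tag{14}$$

If both points are in the core, this is Taylor's formula. If both are in the shell, the left side vanishes. Otherwise the left side is at most one, while $\|p'-p\|\ge t$ because $\varrho$ is $t^{-1}$-Lipschitz.

Integrate (14) against an optimal coupling and write $W=W_2(\nu_a,\nu_b)$. By (12) and (13),

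$$t^2J/4\le C\sqrt J\,W+Ct^{-2}W^2.$$

One of the two terms on the right is at least $t^2J/8$. In either case $W\ge ct^2\sqrt J$. □

### C.4 No separating similarity (Theorem 4.1)

Take $\mathcal K_n=\{\mu_a:a\in Q\}$. Its structural properties were checked after (5). Let $\theta$ be $t^2$ divided by the square root of the common mass of the $\nu_a$.

On the event in Proposition 3.1(b), Proposition 4.1 gives

$$W_2(\mu_a,\mu_{a+X})\le r_0:=C\theta\sqrt{L\log n}\qquad\text{whenever }a,a+X\in Q.$$

On the event in Proposition 3.1(c), Proposition 4.2 gives

$$W_2(\mu_a,\mu_{a+Y})\ge c\theta\sqrt{Ln}\ge A_nr_0\qquad\text{whenever }a,a+Y\in Q,$$

provided the constant in $A_n$ is small enough. Dilating $\mathbb R^d$ makes $r_0$ equal to the prescribed $r$.

For every value of $X$, the fraction of $a\in Q$ with $a+X\notin Q$ is at most $qL/L^5=1/L$. Apply Proposition 2.1 to $k(a,b):=k(\mu_a,\mu_b)$. Since $0\le k\le1$,

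$$\Big(1-\frac2L\Big)k_{\rm near}\le\frac1{|Q|}\sum_a\mathbb E\,k(a,a+X)\le\frac1{|Q|}\sum_a\mathbb E\,k(a,a+Y)\le k_{\rm far}+\frac{16C_0}L.$$

As $L=2^n$, the theorem follows. □

### C.5 Consequences for encoders (Corollaries 4.1 and 4.2)

*Proof of Corollary 4.1.* (a) Denote the infimum by $\ell_-$ and the supremum by $\ell_+$. We may assume $\ell_+<\infty$. By (F5), $\exp(-\|\Phi(\mu)-\Phi(\nu)\|^2)$ is a similarity. Once $A_nr\ge s$, Theorem 4.1 gives

$$e^{-\ell_+^2}\le e^{-\ell_-^2}+C2^{-n}.$$

Letting $n\to\infty$ yields $\ell_-\le\ell_+$. A coarse embedding would violate this for $r=1$ and large $s$. A uniform embedding would violate it for $s=1$ and small $r$.

(b) Suppose (1) holds on $\mathcal K_n$. The similarity $\exp(-\|\Phi(\mu)-\Phi(\nu)\|^2/(Dr)^2)$ gives

$$e^{-1}\le e^{-A_n^2/D^2}+C2^{-n}.$$

When $C2^{-n}\le e^{-1}-e^{-4}$, this forces $D\ge A_n/2$. For large $\kappa$, take the largest $n$ with $2^{Cn}\le\kappa$. The remaining bounded range of $\kappa$ is covered by $D\ge1$, after decreasing $c$. □

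*Proof of Corollary 4.2.* (a) For $\mu,\nu\in\mathcal K_n$,

$$W_2(\mu,\nu)-o(1)\le L_D\|E_M(\mu)-E_M(\nu)\|\le L_DL_E\,W_2(\mu,\nu).$$

The family is finite, so its distortion is at most $L_EL_D$. Apply Corollary 4.1(b).

For the last claim, dilate each $\mathcal K_n$ so that its members are supported in the ball of radius $1/n$. This preserves distortion, and $\{\delta_0\}\cup\bigcup_n\mathcal K_n$ is compact.

(b) Consider

$$k(\mu,\nu)=\mathbb E\exp\big(-\|E(\widehat\mu_M)-E(\widehat\nu_M)\|^2/(2\tau^2)\big).$$

By (F5) and independence, this is an inner product of expected feature vectors, so it is a similarity. The two implications would allow $k_{\rm near}=0.9e^{-1/2}>0.54$ and $k_{\rm far}=0.1+e^{-2}<0.24$. For large $n$, this contradicts Theorem 4.1. □

### C.6 Well-conditioned classes (Proposition 4.3)

The squared distance between the means splits off from both squared distances, so we may assume that $\mu,\mu'$ are centered. Write $W=W_2(\mu,\mu')$. Using the same $(U,V)$ in (2) gives a coupling of cost $\|\Phi(\mu)-\Phi(\mu')\|^2$. This proves the left inequality in (1).

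For an optimal coupling $(\xi,\xi')$, apply (F6) to the operators $v\mapsto\langle\xi,v\rangle$ and $v\mapsto\langle\xi',v\rangle$ from $\mathbb R^d$ to $L^2$. This gives

$$\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma'^{1/2}\|_{\rm HS}\le\sqrt2\,W.$$

Let $\mu''$ be the centered law with covariance $\boldsymbol\Sigma$ and radial quantile $\phi'$. Then $\|\Phi(\mu'')-\Phi(\mu')\|\le\sqrt2W$, and hence $W_2(\mu,\mu'')\le(1+\sqrt2)W$.

The map $p\mapsto\|\boldsymbol\Sigma^{-1/2}p\|$ sends $\mu,\mu''$ to the laws with quantiles $\phi,\phi'$. Its Lipschitz constant is $\|\boldsymbol\Sigma^{-1/2}\|_{\rm op}$. The one-dimensional quantile isometry therefore gives

$$\|\Phi(\mu)-\Phi(\mu'')\|=\sqrt{\operatorname{tr}\boldsymbol\Sigma/d}\ \|\phi-\phi'\|_2\le\sqrt\kappa\,(1+\sqrt2)W.$$

Adding the two bounds yields $\|\Phi(\mu)-\Phi(\mu')\|\le(1+2\sqrt2)\sqrt\kappa\,W\le4\sqrt\kappa\,W$. □
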